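# A Short Proof of the Approximation Guarantee for the Uniform A Priori Capacitated Vehicle Routing Problem with Unit Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the a priori capacitated vehicle routing problem (CVRP) with unit demands, in which $N$ customers are independently active with the same probability and the vehicle has capacity $k$. Fernstrøm and Steiner showed that a $\gamma$-approximation algorithm for the a priori TSP gives a $(1+k/N+\gamma)$-approximation algorithm for this problem. We give a shorter proof. Cutting a TSP tour at a random offset, and rotating the subtours of an optimal solution by a random offset, both put every customer in a uniformly random position of its subtour. The two constructions therefore have the same expected cost on the edges at the depot, and for the second one this cost is at most the optimum. Under the usual convention that customers may share a location, the argument gives the better factor $1+(1-1/k)\gamma$.

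*Keywords:* Vehicle Routing Problem, A Priori Optimization, Approximation Algorithms

## 1. Introduction

In the capacitated vehicle routing problem (CVRP) with unit demands, a set of customers must be served by subtours that start and end at a depot and contain at most $k$ customers each. In the *a priori* variant of Fernstrøm and Steiner [3], the subtours are fixed in advance and together form a *master tour*. A random set of customers then becomes active, and each subtour skips its inactive customers. The objective is the expected distance travelled. We study the uniform model, where the customers are active independently and with a common probability.

**Related work.** Haimovich and Rinnooy Kan [5] and Altinkemer and Gavish [1] solve the deterministic problem approximately by cutting a TSP tour into pieces and averaging over the places to cut. With an $\alpha$-approximate tour this gives the factor $1+(1-1/k)\alpha$. Tour cutting is also used for stochastic demands by Gupta et al. [4] and by Zhao and Xiao [8]. In their model the returns to the depot depend on the demands and are not fixed in advance. For the a priori TSP with independent activation, Shmoys and Talwar [6] gave constant factor approximations, which Blauth et al. [2] improved to 3.1 (randomized) and 5.9 (deterministic).

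The closest work is that of Fernstrøm and Steiner [3], who cut a $\gamma$-approximate a priori TSP tour and obtain the factor $1+k/N+\gamma$ for $N$ customers in the uniform model. We know of no other proof of their theorem. They estimate the algorithm and the optimum by two separate calculations. For the algorithm, they count positions and sum a geometric series. For the optimum, they condition on the number of active customers in each subtour, and then handle subtours of different sizes by showing with calculus that $(1-(1-p)^x)/x$ decreases in $x$.

**Our results.** We replace both calculations by one observation about positions, which applies to the algorithm and to the optimum alike. It gives the following theorem.

**Theorem 1.** *Let all customers be independently active with the same probability, and allow customers to share a location. If the a priori TSP has a $\gamma$-approximation algorithm, then the a priori CVRP with unit demands and capacity $k$ has an approximation algorithm with factor*
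$$1+(1-1/k)\gamma\;<\;1+k/N+\gamma .$$

For the factor $1+k/N+\gamma$ the convention on shared locations is not needed, and a TSP tour of the original customers suffices (Remark 3.3).

The algorithm is that of [3], run after adding dummy customers at the depot. The two lower bounds on the optimum also appear in [3], and we prove both from scratch. Dummy customers are a standard device for the deterministic CVRP (see for example [7]), and averaging over cyclic rotations is familiar from the proof of Chebyshev's sum inequality. Our contribution is to rotate the optimal solution, so that it can be compared directly with the algorithm.

## 2. Problem Description

We are given a set $V$ of $N$ customers, a depot $s\notin V$, a capacity $k\in\mathbb N$ and a probability $p\in(0,1]$. The distances $d_{u,v}$ on $V\cup\{s\}$ are nonnegative and symmetric, and they satisfy the triangle inequality. Distinct points may be at distance zero. We write $d_v=d_{s,v}$. The *active set* $A$ contains each customer independently with probability $p$.

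A *subtour* is a sequence of at most $k$ customers, and a *master tour* $\mathcal S$ is a set of subtours that partition $V$. In the shortcut tour $\mathcal S(A)$, each subtour that meets $A$ is travelled from $s$ through its active customers, in order, and back to $s$. Its first and last edges are its *depot edges*, and the others are *inner edges*. The cost of $\mathcal S$ is the expected length of $\mathcal S(A)$, and $OPT$ is the minimum cost of a master tour.

A solution to the a priori TSP is a cyclic order $T$ of $V$. Its cost is the expected length of the cycle $T(A)$, which goes from each active customer to the next active customer in $T$. This length is zero if $|A|\le1$. Guarantees of randomized algorithms hold in expectation.

## 3. A Short Analysis of Tour Partitioning for the Uniform A Priori CVRP

A *dummy* is an extra customer located at the depot and, like the others, active with probability $p$. Appending dummies to a subtour, or serving them in subtours of their own, does not change the cost of a master tour. Deleting them does not increase the cost, by the triangle inequality. Hence dummies do not change $OPT$. We may assume that $k\le N$, since a larger capacity is equivalent to capacity $N$. By adding fewer than $k$ dummies, to be deleted from the output, we may also assume that $k$ divides $N$.

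The algorithm computes a $\gamma$-approximate a priori TSP tour $T=(v_0,\dots,v_{N-1})$. For $0\le i<k$, it forms the master tour $\mathcal S_i$ by cutting $T$ into blocks of $k$ consecutive customers, starting at $v_i$. It returns the cheapest $\mathcal S_i$. These costs can be computed in polynomial time: an edge that skips $l$ customers of a subtour is used with probability $p(1-p)^l$ if it is a depot edge, and with probability $p^2(1-p)^l$ if it is an inner edge.

Call a random master tour, chosen independently of $A$, *balanced* if all its subtours have exactly $k$ customers and the position of each customer in its subtour is uniformly distributed on $\{1,\dots,k\}$. We first show that all balanced master tours pay the same for their depot edges. We then obtain one balanced master tour from the optimum and another from the algorithm.

**Lemma 3.1.** *The depot edges of any balanced master tour have expected total length*
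$$R:=2q\sum_{v\in V}d_v,\qquad\text{where } q=\frac1k\sum_{j=1}^{k}p(1-p)^{j-1}.$$

*Proof.* A customer that is $j$-th from the front of its subtour is the first active one with probability $p(1-p)^{j-1}$. Averaging over $j$, each customer $v$ is the first active one with probability $q$. Counting from the back, it is the last active one with probability $q$. Each of these two events contributes a depot edge of length $d_v$. □

**Lemma 3.2.** $R\le OPT$.

*Proof.* Take an optimal master tour and append dummies until every subtour has exactly $k$ customers. This changes neither its cost nor $R$. Rotating all subtours cyclically by a uniformly random offset in $\{0,\dots,k-1\}$ gives a balanced master tour.

Fix $A$ and the offset, and consider a subtour that meets $A$. The depot edges of its rotated copy have lengths $d_u$ and $d_v$ for some active customers $u,v$ of the subtour. The unrotated subtour, shortcut to $A$, is a closed walk through $s$, $u$ and $v$, so its length is at least $2\max(d_u,d_v)\ge d_u+d_v$. Sum over the subtours, take expectations and apply Lemma 3.1. □

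The main result now follows.

**Theorem 1.** *Let all customers be independently active with the same probability, and allow customers to share a location. If the a priori TSP has a $\gamma$-approximation algorithm, then the a priori CVRP with unit demands and capacity $k$ has an approximation algorithm with factor $1+(1-1/k)\gamma<1+k/N+\gamma$.*

*Proof.* Let $I$ be uniform on $\{0,\dots,k-1\}$. Since $k$ divides $N$, the master tour $\mathcal S_I$ is balanced. By Lemmas 3.1 and 3.2, its depot edges have expected length at most $OPT$.

Every inner edge of $\mathcal S_I(A)$ is an edge of $T(A)$ that leaves a customer not in position $k$. For fixed $A$, each edge of $T(A)$ is therefore used with probability at most $1-1/k$. So the inner edges have expected length at most $(1-1/k)\operatorname{cost}(T)$.

Concatenating the subtours of an optimal master tour and skipping the depot gives an a priori TSP tour of cost at most $OPT$. Hence $\operatorname{cost}(T)\le\gamma\,OPT$, and
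$$\min_i\operatorname{cost}(\mathcal S_i)\le E_I[\operatorname{cost}(\mathcal S_I)]\le OPT+(1-1/k)\gamma\,OPT .$$
If the TSP algorithm is randomized, take expectations over $T$ as well. □

**Remark 3.3.** The same argument gives the factor $1+k/N+\gamma$ with no dummies in the algorithm, and so even if the TSP algorithm requires positive distances. As in [3], take a $\gamma$-approximate tour $T$ of the original customers, cut it after every $k$ customers, and return the best of the $N$ choices of starting customer. There are $\lceil N/k\rceil$ subtours. For a uniformly random start, a given customer is therefore $j$-th from the front of its subtour with probability at most $\lceil N/k\rceil/N\le(1+k/N)/k$, and likewise from the back. With this in place of $1/k$, the proof of Lemma 3.1 bounds the expected length of the depot edges by $(1+k/N)R$. This is at most $(1+k/N)\,OPT$ by Lemma 3.2, whose proof does not use that $k$ divides $N$. The inner edges still cost at most $\operatorname{cost}(T)\le\gamma\,OPT$.

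Known algorithms for the a priori TSP give explicit constants.

**Corollary 3.4.** *If all customers are independently active with the same probability, the a priori CVRP with unit demands has a randomized $4.1$-approximation algorithm and a deterministic $6.9$-approximation algorithm.*

*Proof.* Blauth et al. [2] give a randomized $3.1$-approximation algorithm and a deterministic $5.9$-approximation algorithm for the a priori TSP with independent activation, for distances as in Section 2. Apply Theorem 1. □

## 4. Conclusion

We have reproved the theorem of Fernstrøm and Steiner by comparing a randomly cut TSP tour with a randomly rotated optimal solution. When customers may share a location, the proof gives the factor $1+(1-1/k)\gamma$, which has the same form as the classical guarantee for the deterministic problem. The argument relies on equal activation probabilities in Lemma 3.1, where a customer's chance of being the first or last active one depends only on its position. Unequal probabilities are not treated here.
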